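\documentclass[a4paper,12pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eg}{\mathbf{E}^{(g)}}
\newcommand{\qud}{q_{12}}
\newcommand{\qlin}{q^{\mathbf{(lin)}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\br}[1]{\left\langle #1\right\rangle}

\begin{document}

\title[The replica-symmetric formula for general spins]{A second moment proof of the replica-symmetric formula for general spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Philippe Carmona proved the replica-symmetric formula for the high temperature Sherrington-Kirkpatrick model with general bounded spins, by adapting the quadratic replica coupling of Guerra and Toninelli. We give a shorter proof, in which every spin has its own interpolation parameter. The largest value of a second moment of the overlap over the cube of parameters satisfies one linear inequality, and the theorem follows from it.
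\begin{itemize}
\item No exponential moment of the overlap, coupling of replicas or Gronwall lemma is used.
\item The same inequality gives the uniqueness of the order parameter, an error $O(1/n)$, and the threshold $t_c=1/8$ for all spin laws and all fields.
\end{itemize}
\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ independent spins $\sigma=(\sigma_1,\dots,\sigma_n)$ with a common symmetric law on $[-1,1]$, and write $\E$ for the expectation over them. The disorder consists of independent standard Gaussian variables, with expectation $\Eg$; the letter $g$ stands for one such variable. The Sherrington-Kirkpatrick Hamiltonian
$$H_n(\sigma)=\sqrt{\frac2n}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\frac1{\sqrt n}\sum_i g_{ii}\sigma_i^2\,,\qquad \sigma\in[-1,1]^n,$$
has covariance $n\qud^2$, where $\qud=\qud(\sigma,\tau)=\frac1n\sum_i\sigma_i\tau_i$ is the overlap. At inverse temperature $\beta=\sqrt{2t}$ and in a field $h\in\R$, the partition function and free energy, normalized as in~\cite{Carmona}, are
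$$Z_n(t)=\E\Big[e^{\sqrt t H_n(\sigma)-\frac t2 n\qud^2(\sigma,\sigma)+h\sum_i\sigma_i}\Big]\,,\qquad \alpha_n(t)=\frac1n\Eg[\log Z_n(t)]\,.$$

For $\pm1$ spins, the high temperature limit of the free energy was predicted by Sherrington and Kirkpatrick~\cite{SK} and established by Talagrand (see~\cite{Talagrand}). Carmona~\cite[Theorem~1]{Carmona} obtained it for general spins and $t$ below some $t_c>0$. We prove his theorem in the following form.

\begin{theorem}\label{thm:main}
Set
$$\phi(u,v)=\log\E\big[e^{u\sigma_1+v\sigma_1^2}\big]\,,\qquad \qlin(x)=\Eg\big[(\partial_u\phi)^2(h+g\sqrt x,-x/2)\big]\,.$$
For $0\le t\le t_c=1/8$, the equation $\qlin(2qt)=q$ has exactly one solution $q\ge0$. It satisfies $q<1$, and
$$\alpha_n(t)\to\alpha_\infty(t)=\frac t2q^2+\Eg\big[\phi(h+g\sqrt{2qt},-qt)\big]\,.$$
More precisely, for every $n\ge1$,
\begin{equation}\label{eq:rate}
0\le\alpha_\infty(t)-\alpha_n(t)\le\frac1{4n}\log\frac1{1-2t(1+q)^2}\,.
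\end{equation}
\end{theorem}

Here is the idea. Guerra's interpolation~\cite{Guerra} joins the model to a linear one, in which the spins are independent, and writes $\alpha_\infty-\alpha_n$ as an integral of the mean of $(\qud-q)^2$. We make this path the diagonal of a cube of models, indexed by $a\in[0,1]^n$, with covariance
$$2qtn\,\qud+\frac tnS_a^2\,,\qquad S_a=\sum_i a_i(\sigma_i\tau_i-q)\,.$$
Let $M$ be the largest mean of $S_a^2$ over the cube. The mean of $(\sigma_i\tau_i-q)S_a$ vanishes on the face $a_i=0$, and its derivative in $a_i$ is at most $4(1+2tM/n)$. Summing over $i$ gives $M\le4n+8tM$, so $M=O(n)$ at high temperature.

\medskip

Let us compare this with earlier work. Guerra and Toninelli~\cite{GT}, followed by Carmona, first bound an exponential moment of $n(\qud-q)^2$ in the linear model, then introduce two coupled replicas, and finish with Gronwall's lemma. The shortest earlier proof we know is Lata\l a's~\cite[Section~1.4]{Talagrand}, written for $\pm1$ spins and $t<1/8$. It dispenses with the coupling. It still needs the initial exponential estimate, which it carries along the path by means of a moving exponent and H\"older's inequality between different pairs of replicas. None of these steps occurs here: all we need to know about the overlap of the linear model is its mean.

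The closest argument is Talagrand's cavity method~\cite[Section~1.6]{Talagrand}, from which we take two ideas: detaching one spin, and bounding a second moment by a fraction of itself. In that method the error terms appear under an auxiliary Gibbs measure. They are brought back to the original one by a Gronwall comparison, and the free energy is computed separately. In the cube, the auxiliary measures and Guerra's path belong to one family, so nothing has to be brought back. Taking a supremum over a family of systems is also a known device. Franz~\cite[Proposition~5]{Franz} uses it, with the Gaussian Poincar\'e inequality, to bound the susceptibility of $\pm1$ spins in a centered Gaussian field; his result contains the case of $\pm1$ spins and $h=0$ of Proposition~\ref{prop:overlap} below. Our contribution is the cube of models and the proof that it yields.

We do not aim at the largest range of temperatures. For $\pm1$ spins, larger regions are reached by conditioning on the TAP iteration~\cite{Bolthausen,BY} and by sharper exponential estimates~\cite{KN1}, and recent preprints go up to the de Almeida-Thouless line~\cite{Lopatto,KN2}. For general spins in the present normalization, the limit at any temperature is given by a Parisi formula~\cite{Chen}. None of the results cited is used below. The two differentiation formulas that we need are proved in Section~\ref{sec:ipp}.

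\section{The linear model}\label{sec:linear}

In the linear model with parameter $x\ge0$, the $i$-th spin carries the weight
$$e^{(h+\sqrt xJ_i)\sigma_i-\frac x2\sigma_i^2},$$
where the $J_i$ are independent standard Gaussian variables. This spin contributes $\phi(h+\sqrt xJ_i,-x/2)$ to the logarithm of the partition function, and its Gibbs mean is $\br{\sigma_i}=\partial_u\phi(h+\sqrt xJ_i,-x/2)$. Thus two replicas, that is, two independent samples from the same Gibbs measure, satisfy
\begin{equation}\label{eq:lin}
\Eg\br{\sigma_i\tau_i}=\Eg\big[\br{\sigma_i}^2\big]=\qlin(x)\,.
\end{equation}
The law of a spin is not a point mass at $1$ or at $-1$, so $|\partial_u\phi|<1$. Hence $\qlin$ is continuous with values in $[0,1)$. By the intermediate value theorem the equation $\qlin(2qt)=q$ has a solution, and every solution lies in $[0,1)$.

\section{The Sherrington-Kirkpatrick model}

Theorem~\ref{thm:main} is immediate for $t=0$. Fix $0<t\le1/8$ and any solution $q$ of $\qlin(2qt)=q$, and define $\alpha_\infty(t)$ with this $q$. For $a\in[0,1]^n$ put
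$$\xi_i=\sigma_i\tau_i-q\,,\qquad S_a=\sum_ia_i\xi_i\,,\qquad \bar a=\frac1n\sum_ia_i\,,\qquad \kappa=(1+q)^2\,.$$
Note that $\xi_i^2\le\kappa$ and $2t\kappa<1$. Add independent standard Gaussian variables $J_0,\dots,J_n$ to the disorder, and let
$$X_a(\sigma)=\sqrt t\,H_n(\sqrt{a_1}\sigma_1,\dots,\sqrt{a_n}\sigma_n)+\sum_{i=1}^n\sqrt{2qt(1-\bar aa_i)}\,J_i\sigma_i+q\bar a\sqrt{nt}\,J_0\,.$$
Since $S_a=\sum_ia_i\sigma_i\tau_i-nq\bar a$, the covariance of $X_a$ is
\begin{equation}\label{eq:cov}
\begin{aligned}
C_a(\sigma,\tau)&=\frac tn\Big(\sum_ia_i\sigma_i\tau_i\Big)^2+2qt\sum_i(1-\bar aa_i)\sigma_i\tau_i+ntq^2\bar a^2\\
&=2qtn\,\qud+\frac tnS_a^2\,.
\end{aligned}
\end{equation}
Define
$$F(a)=\Eg\log\E\Big[e^{X_a(\sigma)-\frac12C_a(\sigma,\sigma)+h\sum_i\sigma_i}\Big]\,.$$
We write $\br{\cdot}_a$ for the average over replicas from the corresponding Gibbs measure, and $\nu_a=\Eg\br{\cdot}_a$.

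\subsubsection*{Fact 1 (corners)}
At $a=\zero$ we have the linear model with $x=2qt$. At $a=\one=(1,\dots,1)$ the exponent is that of $Z_n(t)$ plus $q\sqrt{nt}J_0-ntq^2/2$, a term free of spins. So $\br{\cdot}_\one$ is the Sherrington-Kirkpatrick Gibbs average, and
\begin{equation}\label{eq:corners}
F(\zero)-F(\one)=n\big(\alpha_\infty(t)-\alpha_n(t)\big)\,.
\end{equation}

\subsubsection*{Fact 2 (faces)}
If $a_i=0$, then $\nu_a(\xi_iS_a)=0$.

Indeed, $X_a$ is then the sum of $\sqrt{2qt}J_i\sigma_i$ and of a process involving neither $J_i$ nor $\sigma_i$, and its variance splits in the same way. Moreover $S_a$ does not involve site $i$. Hence $\br{\xi_iS_a}_a=\br{\xi_i}_a\br{S_a}_a$, and the two factors are independent. By~\eqref{eq:lin}, the first has mean $\qlin(2qt)-q=0$.

\subsubsection*{Fact 3 (derivatives)}
Let $a$ move along the diagonal of the cube, or parallel to an axis, and denote the derivative along this segment by a prime. Then
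\begin{equation}\label{eq:der}
F'=-\tfrac12\,\nu(C')\,,\qquad \big(\nu(C')\big)'\le\nu\big(C''+(C')^2\big)\,.
\end{equation}
This is Proposition~\ref{prop:ipp} below. It applies because the coefficients of $X_a$ are continuous on such a segment and smooth between its endpoints.

\medskip

The next bound is the heart of the proof.

\begin{proposition}\label{prop:overlap}
For $0<s\le1$,
$$\nu_{s\one}\big((\qud-q)^2\big)\le\frac{\kappa}{n(1-2t\kappa s^2)}\,.$$
\end{proposition}

\begin{proof}
Let $M=\sup\{\nu_a(S_a^2):a\in[0,s]^n\}$, which is finite. By~\eqref{eq:cov}, in the direction of $a_i$ we have $C'=\frac{2t}n\xi_iS_a$ and $C''=\frac{2t}n\xi_i^2$. Therefore~\eqref{eq:der} gives, for $a\in[0,s]^n$ with $0<a_i<s$,
$$\frac{\partial}{\partial a_i}\,\nu_a(\xi_iS_a)\le\nu_a\Big(\xi_i^2+\frac{2t}n\xi_i^2S_a^2\Big)\le\kappa\Big(1+\frac{2t}nM\Big)\,.$$
Integrate from the face $a_i=0$ using Fact~2, multiply by $a_i$, and sum over $i$. For every $a\in[0,s]^n$ we obtain
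$$\nu_a(S_a^2)=\sum_ia_i\,\nu_a(\xi_iS_a)\le\kappa s^2(n+2tM)\,.$$
Hence $M\le\kappa s^2(n+2tM)$, that is, $M\le\kappa s^2n/(1-2t\kappa s^2)$. The claim follows since $S_{s\one}=sn(\qud-q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the diagonal $a=s\one$ we have $C'=2tns(\qud-q)^2$. By~\eqref{eq:corners} and~\eqref{eq:der},
$$\alpha_\infty(t)-\alpha_n(t)=\int_0^1ts\,\nu_{s\one}\big((\qud-q)^2\big)\,ds\,.$$
This is nonnegative, and by Proposition~\ref{prop:overlap} it is at most
$$\frac1n\int_0^1\frac{t\kappa s}{1-2t\kappa s^2}\,ds=\frac1{4n}\log\frac1{1-2t\kappa}\,,$$
which proves~\eqref{eq:rate}. Finally, Proposition~\ref{prop:overlap} with $s=1$ shows that $q=\lim_n\nu_\one(\qud)$. By Fact~1, $\nu_\one$ does not depend on the solution $q$ that we chose. So there is only one solution.
\end{proof}

The proof of~\eqref{eq:rate} used $t\le1/8$ only through $2t(1+q)^2<1$. When $h=0$, the symmetry of the spins makes $q=0$ a solution, and~\eqref{eq:rate} holds with this $q$ for all $t<1/2$, that is, for all $\beta<1$.

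\section{Gaussian integration by parts}\label{sec:ipp}

The computation in this section is the usual one for replicas (compare \cite[Section~4]{Carmona} and \cite[Section~1.4]{Talagrand}), followed by Jensen's inequality.

Let $G$ be a standard Gaussian vector in $\R^d$. Let $x_s(\sigma)\in\R^d$ be a polynomial in $\sigma$ whose coefficients are continuous functions of $s$ on a compact interval, smooth in its interior. The process $G\cdot x_s(\sigma)$ has covariance $C_s(\sigma,\tau)=x_s(\sigma)\cdot x_s(\tau)$. As before, the weight
$$w_s(\sigma)=e^{G\cdot x_s(\sigma)-\frac12|x_s(\sigma)|^2+h\sum_i\sigma_i}$$
defines $F(s)=\Eg\log\E[w_s]$, a Gibbs average $\br{\cdot}$, and $\nu=\Eg\br{\cdot}$. By dominated convergence, $F$ and $\nu(f)$ are continuous on the closed interval whenever $f$ is a continuous function of $s$ and the replicas. A prime denotes $d/ds$.

\begin{proposition}\label{prop:ipp}
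In the interior of the interval,
$$F'=-\tfrac12\,\nu(C')\,,\qquad \big(\nu(C')\big)'\le\nu\big(C''+(C')^2\big)\,.$$
\end{proposition}

\begin{proof}
For replicas $\sigma^1,\sigma^2,\dots$ write $x_l=x_s(\sigma^l)$, and set
$$D_{lm}=C_s'(\sigma^l,\sigma^m)=x_l'\cdot x_m+x_m'\cdot x_l\,,\qquad Y_l=\big(\log w_s(\sigma^l)\big)'=x_l'\cdot(G-x_l)\,.$$
Locally in $s$, $|Y_l|$ is at most a constant times $1+|G|$. We may therefore differentiate under the expectations:
\begin{equation}\label{eq:raw}
F'=\nu(Y_1)\,,\qquad \big(\nu(C')\big)'=\nu(C'')+\nu\big(D_{12}(Y_1+Y_2-2Y_3)\big)\,.
\end{equation}
If $f$ is a bounded nonrandom function of $k$ replicas, then
$$\nabla_G\br{f}=\br{f\,(x_1+\dots+x_k-kx_{k+1})}\,.$$
Apply this to the coordinates of $fx_l'$, where $l\le k$, and integrate by parts in $G$. The term $x_l'\cdot x_l$ cancels, leaving
\begin{equation}\label{eq:ipp}
\nu(fY_l)=\nu\Big(f\;x_l'\cdot\Big(\sum_{m\le k,\ m\ne l}x_m-kx_{k+1}\Big)\Big)\,.
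\end{equation}
With $f=1$ and $k=1$ this gives $F'=-\nu(x_1'\cdot x_2)=-\frac12\nu(D_{12})$.

Now take $f=D_{12}$ in~\eqref{eq:ipp}, with $k=2$ for $Y_1,Y_2$ and $k=3$ for $Y_3$. By symmetry between replicas, the last term of~\eqref{eq:raw} equals
$$\nu\big(D_{12}(D_{12}-2D_{13}-2D_{23}+6\,x_3'\cdot x_4)\big)=\nu\big(D_{12}^2-4D_{12}D_{13}+3D_{12}D_{34}\big)\,.$$
Let $u(\sigma^1)$ be the Gibbs average of $D_{12}$ over $\sigma^2$. Then
$$3\br{D_{12}D_{34}}=3\br{u}^2\le4\br{u^2}=4\br{D_{12}D_{13}}\,,$$
so that term is at most $\nu(D_{12}^2)$.
\end{proof}

\end{document}
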